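# The critical smoothness of extreme copulas

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Sobolev norm of Siburg and Stoimenov keeps completely dependent copulas at a positive distance from independence. We ask how strong a norm must be to do the same for two larger classes: the extreme points of the set of bivariate copulas, and the decomposable copulas, which admit a nontrivial relation $f(X)=g(Y)$.

Let the gradient of a copula be measured against a modulus of continuity of order $r\log^\beta(1/r)$. If $\beta>1$, both classes approximate independence, and every copula with a Lipschitz density, in the resulting norm. If $\beta<1$, neither class contains a single copula of finite norm. More precisely, the approximation holds for every modulus violating Osgood's condition, and the obstruction holds for every modulus of order $o\big(r\log(1/r)/(\log\log(1/r))^2\big)$. The case $\beta=1$ remains open.

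*Key words:* Extreme copula, Doubly stochastic measure, Complete dependence, Sobolev norm, Osgood condition

*MSC:* primary 62H05; secondary 62H20, 28A35.

## 1 Introduction

Let $X$ and $Y$ be continuous random variables with copula $C$, and let $P(x,y)=xy$ be the independence copula. If $Y=f(X)$ a.s. for some Borel function $f$, then $Y$ is called completely dependent on $X$. The copulas of such pairs are uniformly dense in the set of all copulas [11]. Siburg and Stoimenov [15] avoid this phenomenon by working with

$$\|C\|=\Big(\int_{[0,1]^2}|\nabla C|^2\Big)^{1/2},\qquad \omega(X,Y)=\sqrt3\,\|C-P\|.$$

They prove that complete dependence forces $\omega(X,Y)\ge\sqrt{1/2}$. In particular, it cannot approximate independence in their Sobolev norm [15, Theorem 13, Corollary 11].

A completely dependent copula has two further properties, each of which is a form of perfect dependence in its own right. It is *extreme*, i.e., not a mixture of two different copulas. It is also *decomposable*, i.e., some nonconstant function of $X$ coincides with a function of $Y$. The second property forces Rényi's maximal correlation [14] to equal 1, and is shared by the implicit dependence copulas studied in [16]. We ask whether the separation result of [15] extends to these two classes, either in the Sobolev norm or in a stronger one.

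Extreme copulas have been studied mainly through their supports; see [1, 8]. Douglas [5] and Lindenstrauss [9] characterized them by a density property. They are singular [9], so none of them has a Lipschitz gradient. In the uniform metric they are dense, and indeed typical [4, 7, 11], but these results come from complete dependence and therefore say nothing about Sobolev approximation of $P$. The closest earlier work known to us is that of Losert [10], who constructed an extreme copula with full support that is not concentrated on countably many graphs. We know of no earlier result that locates the possible smoothness of an extreme copula.

We show that, for both classes, the threshold lies one logarithm below Lipschitz continuity of the gradient. Let $\|\cdot\|_\kappa$ measure the gradient against a modulus of continuity $\kappa$, as in Definition 3. Suppose first that Osgood's condition fails, i.e.,

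$$\int_0^1\frac{dr}{\kappa(r)}<\infty. \tag{1}$$

Then every copula with a Lipschitz density is a $\|\cdot\|_\kappa$-limit of extreme copulas, and also of decomposable ones (Theorem 7). Suppose instead that

$$\kappa(r)=o\Big(\frac{r\log(1/r)}{(\log\log(1/r))^2}\Big)\qquad(r\to0). \tag{2}$$

Then no copula with $\|C\|_\kappa<\infty$ is extreme or decomposable (Theorem 10).

Thus the critical exponent in the scale $r\log^\beta(1/r)$ is $\beta=1$, although we do not decide that case itself. In particular, neither the Sobolev norm nor any $C^{1,\alpha}$-norm with $\alpha<1$ separates these classes from independence. The lower bound does not follow from singularity, since singular copulas of finite norm exist whenever $\kappa(r)/r\to\infty$.

Several ideas in the proofs are borrowed. Imposing a constraint by fast oscillations goes back to Nash [12], and our height function is a variant of the triple zigzags in [13]. Lemma 8 uses a decay argument in the spirit of Combes and Thomas [3], and Lemma 9 is a dual form of the layering argument of Even and Tarjan [6].

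Section 2 collects definitions and elementary estimates. The construction is carried out in Section 3, and the lower bound is proved in Section 4. Section 5 returns to the Sobolev norm and discusses examples.

## 2 Basic properties of copulas and their gradients

Let $I=[0,1]$, with Lebesgue measure $\lambda$. Distances in $I^2$ are taken in the maximum norm. We write $\mu_C$ for the doubly stochastic measure of a copula $C$, put $(f\otimes g)(x,y)=f(x)g(y)$, and set

$$\mathcal E_C(h;f,g)=\int_{I^2}|h(x,y)-f(x)+g(y)|\,d\mu_C .$$

**Definition 1** *A copula $C$ is extreme if it is not the midpoint of two different copulas. It is decomposable if there are Borel sets $U,V\subset I$ with $0<\lambda(U)<1$ and $1_U(x)=1_V(y)$ for $\mu_C$-a.e. $(x,y)$.*

**Proposition 2 ([5, 9])** *A copula $C$ is extreme if and only if the functions $f(x)-g(y)$, with $f,g\in L^1(I)$, are dense in $L^1(\mu_C)$.*

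**Definition 3** *A modulus is a continuous nondecreasing function $\kappa:(0,1]\to(0,\infty)$ with $\kappa(0+)=0$ such that $\psi(r)=\kappa(r)/r$ is nonincreasing. For functions on $I^2$ we put*

$$[G]_\kappa=\sup_{z\ne z'}\frac{|G(z)-G(z')|}{\kappa(|z-z'|)},\qquad \|C\|_\kappa=[\partial_1C]_\kappa+[\partial_2C]_\kappa ,$$

*with $\|C\|_\kappa=\infty$ if $C$ is not continuously differentiable.*

The functions that vanish on both axes and satisfy $\|C\|_\kappa<\infty$ form a Banach space. Its norm dominates the $C^1$-norm, and hence the Sobolev norm, up to a constant. The basic examples of moduli are

$$\kappa_\beta(r)=r\big(1+\beta+\log(1/r)\big)^\beta,\qquad\beta\ge0 .$$

**Lemma 4** *Let $I^2$ be divided into finitely many rectangles, each labelled by an integer $j\ge n\ge0$. Let $G$ be continuous on $I^2$. Suppose that, on each rectangle with label $j$, we have $|G|\le A3^{-j}$ and $G$ is Lipschitz with constant $\eta\psi(3^{-j})$. Then*

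$$[G]_\kappa\le\eta+2A/\psi(3^{-n}).$$

**PROOF.** Let $r=|z-z'|$ and $t=A\min(r,3^{-n})$. The function $\operatorname{sgn}(G)(|G|-t)_+$ vanishes on the rectangles with $3^{-j}\le r$. On the others it is Lipschitz with constant $\eta\psi(r)$. Hence $|G(z)-G(z')|\le\eta\kappa(r)+2t$. The monotonicity of $\kappa$ and $\psi$ gives $t/\kappa(r)\le A/\psi(3^{-n})$. □

Using a single rectangle, we see that if $\psi(0+)=\infty$, then uniform convergence with bounded Lipschitz constants implies convergence in $[\,\cdot\,]_\kappa$.

Let $V_L$ be the span of the hat functions $\chi_a(x)=(1-|Lx-a|)_+$, $a=0,\dots,L$, on $I$. Denote by $\langle h\rangle_{ab}$ the mean of $h$ with respect to the weight $\chi_a\otimes\chi_b$. A *spline copula* is a copula with a strictly positive density in $V_L\otimes V_L$ for some $L$. Here $L$ may be replaced by any of its multiples.

**Lemma 5** *If $\psi(0+)=\infty$, every copula with a Lipschitz density $c$ is a $\|\cdot\|_\kappa$-limit of spline copulas.*

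**PROOF.** The functions

$$\frac1L+\Big(1-\frac1L\Big)\sum_{a,b}\langle c\rangle_{ab}\,\chi_a\otimes\chi_b$$

are positive and have uniform marginals. They converge uniformly to $c$, with bounded Lipschitz constants. The gradients of the corresponding copulas therefore converge in the same way. □

## 3 A zigzag construction for copulas

In this section $\kappa$ satisfies (1). Since $\int_{3^{-j}}^{3^{1-j}}dr/\kappa(r)\ge1/\psi(3^{-j})$ for $j\ge1$, we have

$$\sigma_n:=\sum_{j\ge n}\frac1{\psi(3^{-j})}\longrightarrow0 .$$

In particular, $\psi(0+)=\infty$.

The idea is to give the points of $I$ a rapidly oscillating height $\Lambda$, and to rearrange the mass so that $\Lambda(y)-\Lambda(x)$ records a prescribed function $h(x,y)$. This creates an imbalance at the lowest and highest heights, which can be absorbed cheaply only if $\Lambda$ oscillates slowly there. We connect the slow heights to the fast ones by a chain of layers, one for each scale $3^{-j}$. Condition (1) leaves enough room for all these layers.

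**Proposition 6** *Let $C$ be a spline copula, let $h$ be continuous on $I^2$, and let $\varepsilon>0$. There are a copula $\tilde C$ with a Lipschitz density and continuous functions $f,g$ such that*

$$\|\tilde C-C\|_\kappa\le\varepsilon,\qquad \mathcal E_{\tilde C}(h;f,g)\le\varepsilon .$$

**PROOF.** Let $c$ be the density of $C$. After subtracting a constant from $h$ and rescaling, we may assume $|h|\le1$ and $\int hc=0$. Fix an integer $Q\ge1$ and $\theta\in(0,1/4]$. We construct copulas $\tilde C$ depending on integers $n<n'$. For every large $n$, and all $n'$ large in terms of $n$, they will satisfy

$$\|\tilde C-C\|_\kappa\le\varepsilon,\qquad \mathcal E_{\tilde C}(h;f,g)\le 4/Q+12\theta . \tag{3}$$

This suffices, as $Q$ and $\theta$ are arbitrary. Constants $A$ may change from line to line, but do not depend on $n$ or $n'$.

*Step 1: splitting the density.* Choose $L$ such that $c=\sum c_{ab}\chi_a\otimes\chi_b$ and $h$ oscillates by at most $1/Q$ on the support of each $\chi_a\otimes\chi_b$. For integers $|d|\le Q$, put

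$$c_d=\sum_{a,b}\big(1-|Q\langle h\rangle_{ab}-d|\big)_+\,c_{ab}\,\chi_a\otimes\chi_b,\qquad \tau(y)=\sum_d d\int_0^1c_d(x,y)\,dx .$$

Then $c_d\ge0$ and $\sum_dc_d=c$, and $|h-d/Q|\le2/Q$ wherever $c_d>0$. Moreover $\tau\in V_L$, $|\tau|\le Q$ and $\int\tau=Q\int hc=0$.

*Step 2: the height function.* For $j\ge n$, let

$$N_j=2L3^j,\qquad w_j=\frac{\theta}{\sigma_n\,\psi(3^{-j})}.$$

Then $\sum_{j\ge n}w_j=\theta$ and $w_j/3\le w_{j+1}\le w_j$.

Divide $I$ into $N_n$ equal intervals, the *blocks* of generation $n$, and call them alternately rising and falling. For $n\le j<n'$, divide each block of generation $j$ into five consecutive intervals. The first and the last have length $w_j/N_j$ and are called *cells* of generation $j$. The other three have equal length and are blocks of generation $j+1$. The middle one receives the orientation opposite to that of its parent, and the outer two keep the parent's orientation.

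Finally, divide each block of generation $n'$ into $M_0=\lceil1/w_{n'}\rceil$ equal cells of generation $n'$. Let $B$ be the union of these blocks, and put $\rho=\lambda(B)/M_0$. Then

$$\lambda(B)\ge1-2\theta\ge\tfrac12,\qquad w_{n'}/4\le\rho\le w_{n'}.$$

Let $M=2(n'-n)+M_0$. Define a continuous function $\Lambda:I\to[0,M]$ as follows. On a rising block of generation $j$, it takes the value $j-n$ at the left endpoint and $M-(j-n)$ at the right endpoint. On a falling block these values are exchanged. It is affine on every cell and on every block of generation $n'$.

Each cell is mapped onto an interval $[i-1,i]$ with $i$ an integer. All cells mapped onto a given such interval have the same generation $j$. Their total length is $w_j$ if $j<n'$, and $\rho$ if $j=n'$.

For $i=0,\dots,M$, put

$$\phi_i=(1-|\Lambda-i|)_+,\qquad m_i=\int\phi_i,\qquad u_i=\phi_i/m_i ,$$

and let $u_*=1_B/\lambda(B)$. Let $j(i)$ be the least generation of a cell on which $\phi_i$ does not vanish identically. Then $\sum_i\phi_i=1$ and $|j(i)-j(k)|\le|i-k|$. Also,

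$$m_0=m_M=w_n/2,\qquad m_i\ge\rho\quad(0<i<M),\qquad m_i\ge w_{j(i)}/8 .$$

On a cell of generation $j$ we have $|\phi_i'|\le4N_j/w_j$. The functions $u_0$ and $u_M$ do not depend on $n'$.

The restrictions of $\Lambda$ to the blocks of one generation are translates or mirror images of one another. Thus both $u_i$ and $u_*$ give mass $1/N_{j(i)}$ to each block of generation $j(i)$. Likewise, $u_*$ gives mass $1/N_n$ to each block of generation $n$. Hence

$$\Big|\int_0^y(u_i-u_*)\Big|\le3^{-j(i)},\qquad\Big|\int_0^y(u_*-1)\Big|\le3^{-n}. \tag{4}$$

Furthermore, $\Lambda$ has period $1/L$ and is symmetric about the midpoint of each interval $[a/L,(a+1)/L]$. Consequently,

$$\int v\,u_i=\int v\qquad\text{for all }v\in V_L. \tag{5}$$

*Step 3: the new copula.* For $i\in\mathbb Z$, write $\bar i=\min(M,\max(0,i))$. For $|d|\le Q$, define a measure on $\{0,\dots,M\}^2$ by

$$\pi_d=\sum_{i=0}^Mm_i\delta_{(i,i)}+\rho\sum_{i\in\mathbb Z}\big(\delta_{(\bar i,\overline{i+d})}-\delta_{(\bar i,\bar i)}\big).$$

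Only finitely many terms of the second sum are nonzero. All entries of $\pi_d$ other than $(0,0)$ and $(M,M)$ are nonnegative, and these two are at least $w_n/2-Q\rho$. We have $\pi_d(i,k)=0$ for $|i-k|>Q$, and

$$\sum_k\pi_d(i,k)=m_i,\qquad\sum_i\pi_d(i,k)=m_k+\rho d\,(1_{k=M}-1_{k=0}). \tag{6}$$

Now set

$$\tilde c(x,y)=\sum_{d,i,k}\pi_d(i,k)\,c_d(x,y)\,u_i(x)u_k(y)+\rho\,\tau(y)\big(u_0(x)u_0(y)-u_M(x)u_M(y)\big).$$

The total coefficients of $u_0\otimes u_0$ and $u_M\otimes u_M$ are at least $(w_n/2-Q\rho)\min c-Q\rho$. Since $\rho\to0$ as $n'\to\infty$, they are positive for large $n'$. Thus $\tilde c\ge0$.

By (5) and (6), the first sum has integral 1 in $y$, and integral $1+\rho\tau(y)(u_M(y)-u_0(y))$ in $x$. The last term has integral 0 in $y$, because $\int\tau u_0=\int\tau u_M=\int\tau=0$. Its integral in $x$ is $\rho\tau(y)(u_0(y)-u_M(y))$. Therefore $\tilde c$ is the Lipschitz density of a copula $\tilde C$.

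*Step 4: approximation of $h$.* Take $f=g=-\Lambda/Q$. Wherever $\tilde c>0$ we have $|\Lambda(y)-\Lambda(x)|\le Q+2$, so that $|h-f(x)+g(y)|\le4$. By Step 3, $\tilde c$ dominates

$$\rho\sum_d\sum_{Q<i<M-Q}c_d\,(u_i\otimes u_{i+d}).$$

By (5), this function has mass $\rho(M-2Q-1)\ge\lambda(B)-(2Q+1)\rho$, which is at least $1-3\theta$ for large $n'$. Where its $(d,i)$-term is positive, both $h$ and $(\Lambda(y)-\Lambda(x))/Q$ lie within $2/Q$ of $d/Q$. This proves the second inequality in (3).

*Step 5: the norm.* Put

$$H_{d,k}(x,y)=\int_0^yc_d(x,t)\,(u_k-u_*)(t)\,dt .$$

The first identity in (6) gives $\partial_1(\tilde C-C)=G+G_*+\rho R$, where

$$G(x,y)=\sum_{d,i,k}\frac{\pi_d(i,k)}{m_i}\,\phi_i(x)H_{d,k}(x,y),\qquad G_*(x,y)=\int_0^yc(x,t)(u_*(t)-1)\,dt ,$$

and $R$ is a Lipschitz function that does not depend on $n'$.

Integration by parts and (4) yield $|H_{d,k}|\le A3^{-j(k)}$. Direct estimates give $|\partial_1H_{d,k}|\le A$ and $|\partial_2H_{d,k}|\le A/w_{j(k)}$ a.e.

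Let $x$ range over a cell of generation $j$. Only two indices $i$ contribute to $G$, and every contributing $k$ satisfies $|j(k)-j|\le Q+1$. For each $d$ and $i$, the weights $\pi_d(i,k)/m_i$ sum to 1. Therefore, on the product of this cell with $I$,

$$|G|\le A3^{-j},\qquad|\nabla G|\le\frac A{w_j}=\frac{A\sigma_n}\theta\,\psi(3^{-j}).$$

Similarly, $|G_*|\le A3^{-n}$ and $|\nabla G_*|\le A$ on $I^2$. Since $1/\psi(3^{-n})\le\sigma_n$, Lemma 4 gives $[G+G_*]_\kappa\le A\sigma_n/\theta$.

For $\partial_2(\tilde C-C)$, exchange the variables and use the second identity in (6). The weights $\pi_d(i,k)/m_k$ now sum over $i$ to at most 2. The only new term is

$$\rho\,\big(u_M(y)-u_0(y)\big)\sum_dd\int_0^xc_d(t,y)u_*(t)\,dt .$$

Since $u_*\le2$, this is $\rho$ times a function whose Lipschitz constant is bounded independently of $n'$.

Altogether, $\|\tilde C-C\|_\kappa\le A\sigma_n/\theta+A_n\rho$, with $A_n$ independent of $n'$. Choosing first $n$ and then $n'$ large completes the proof of (3). □

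Let $\mathfrak C_\kappa$ be the $\|\cdot\|_\kappa$-closure of the set of copulas with a Lipschitz density. It is a complete metric space of copulas, and it contains $P$.

**Theorem 7** *Let $\kappa$ be a modulus satisfying (1).*

*(i) The extreme copulas with support $I^2$ form a residual, and hence dense, subset of $\mathfrak C_\kappa$.*

*(ii) Every $C\in\mathfrak C_\kappa$ is a $\|\cdot\|_\kappa$-limit of decomposable copulas, for which one can take $U=V$ and $\lambda(U)=1/2$.*

**PROOF.** For continuous $h$ and $k\ge1$, consider the set of all $C\in\mathfrak C_\kappa$ with $\mathcal E_C(h;f,g)<1/k$ for some continuous $f,g$. It is open, because uniform convergence of copulas implies weak convergence of their measures. It is dense by Lemma 5 and Proposition 6. For a nondegenerate rectangle $J\times J'$, the set $\{C:\mu_C(J\times J')>0\}$ is also open, and it contains all spline copulas.

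Intersect these sets over all $k$, over a countable uniformly dense family of functions $h$, and over all rational rectangles. Baire's theorem and Proposition 2 give (i).

For (ii), we may assume that $C$ is a spline copula. Apply the preceding construction with $h=0$, $Q=1$ and $\theta=1/4$, so that

$$\tilde c=c\sum_im_i\,u_i\otimes u_i .$$

Fix $n$ such that (3) holds for all large $n'$. By the Arzelà–Ascoli theorem, as $n'\to\infty$, a subsequence of the copulas $\tilde C$ converges in $C^1$ to a copula $C'$ with $\|C'-C\|_\kappa\le\varepsilon$.

Let $U_j$ be the union of the cells of generation less than $j$, which is the same for all $n'\ge j$. The mass of $\tilde c$ only connects cells whose generations differ by at most one. Thus

$$\mu_{\tilde C}\big(U_j\times(I\setminus U_{j+1})\big)=0\qquad\text{for }n'>j .$$

This set is a finite union of rectangles, so it is also $\mu_{C'}$-null. Hence $U=\bigcup_jU_j$ satisfies $\mu_{C'}(U\times(I\setminus U))=0$, and $\lambda(U)=2\theta=1/2$. Since the two marginals agree, $\mu_{C'}((I\setminus U)\times U)=0$ as well. □

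## 4 A lower bound for the modulus of continuity

In this section $\kappa$ satisfies (2), and $C$ is a fixed copula with $\|C\|_\kappa<\infty$. We write $\mu=\mu_C$ and $\mathcal E=\mathcal E_C$, and let $(X,Y)$ have law $\mu$. The numbers

$$\psi_n=\|C\|_\kappa\,\psi(2^{-n})$$

are nondecreasing and satisfy $\psi_n=o(n/\log^2n)$. Constants $A$ and the meaning of "large $n$" depend only on $C$ and $\kappa$.

The conditional law $K_x$ of $Y$ given $X=x$ has distribution function $\partial_1C(x,\cdot)$. Put $Tg(x)=\int g\,dK_x$. This is a contraction on every $L^q(I)$. Its adjoint $T^*$ is the corresponding operator for the transposed copula.

Dyadic intervals of length $2^{-n}$, their products, and the step functions constant on them are said to be of *level* $n$. Let $E_n$ denote averaging over the intervals of level $n$, and let $\mathcal F_n$ be the $\sigma$-field generated by the squares of level $n$.

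The kernel $p_n$ of $E_nTE_n$ equals $4^n\mu(J\times J')$ on each square $J\times J'$ of level $n$. Since $K_x(J')\le2^{-n}\psi_n$, we have

$$p_n\le\psi_n,\qquad\int p_n^2\le\psi_n. \tag{7}$$

For $m\ge n$, the function $x\mapsto K_x(J')$ oscillates by at most $2^{1-m}\psi_m$ on each interval of level $m$. The kernel of $(1-E_m)TE_n$ is therefore bounded by $2^{1+n-m}\psi_m$. Thus, for every $q\in[1,\infty]$,

$$\|(1-E_m)TE_n\|_{q\to q},\ \ \|E_nT(1-E_m)\|_{q\to q}\ \le\ 2^{1+n-m}\psi_m , \tag{8}$$

where the second bound follows by transposition and duality. Moreover,

$$\int_{J\times J'}(f-E_mf)(x)\,d\mu=\int_Jf\cdot(1-E_m)T1_{J'}\,d\lambda .$$

Summing absolute values over the squares of level $n$, we obtain

$$\big\|\mathbb E[(f-E_mf)(X)\mid\mathcal F_n]\big\|_1\le2^{1+n-m}\psi_m\|f\|_1. \tag{9}$$

The same estimates hold with $T^*$ and $Y$ in place of $T$ and $X$.

The next two lemmas complement each other. The first lowers the level of functions with a small range, and the second reduces the range of functions with a low level.

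**Lemma 8** *Let $n$ be large. Suppose that $h$ is $\mathcal F_n$-measurable with $|h|\le1$, that $|f|,|g|\le n^2$, and that $\mathcal E(h;f,g)\le2$. Then there is an integer $\ell\in[n,3n/2]$ with*

$$\mathcal E(h;E_\ell f,E_\ell g)\le\mathcal E(h;f,g)+n^{-1/4}.$$

**PROOF.** Let $q=10/9$ and $s=\lceil5\log_2n\rceil$. Then $2^{1-s}\psi_m\le n^{-4}$ for all $m\le2n$.

The variable $Z=f(X)-g(Y)$ satisfies $\|Z\|_1\le3$ and $\|Z\|_\infty\le2n^2$, so $\|Z\|_q\le3n^{1/5}$. The functions

$$u=f-Tg,\qquad v=g-T^*f$$

represent $\mathbb E[Z\mid X]$ and $-\mathbb E[Z\mid Y]$. Hence $\|u\|_q,\|v\|_q\le3n^{1/5}$.

The interval $[n,3n/2]$ contains $N$ consecutive windows $[a,b]$ with integer endpoints and $b-a=(2s+3)s$, where $N$ is of order $n/\log^2n$. By (7), the nonnegative quantities

$$\int(p_b-p_a)^2=\int p_b^2-\int p_a^2$$

sum over the windows to at most $\psi_{2n}$.

For martingale differences $d_k$, Minkowski's inequality and Burkholder's square function inequality [2] give

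$$\sum_k\|d_k\|_q^2\le\Big\|\Big(\sum_kd_k^2\Big)^{1/2}\Big\|_q^2\le A\Big\|\sum_kd_k\Big\|_q^2 .$$

So the quantities $\|(E_b-E_a)u\|_q^2+\|(E_b-E_a)v\|_q^2$ sum over the windows to at most $An^{2/5}$. It follows that some window satisfies both

$$\|E_bTE_b-E_aTE_a\|_{2\to2}^2\le\int(p_b-p_a)^2\le3\psi_{2n}/N=o(1) \tag{10}$$

and

$$\|(E_b-E_a)u\|_q+\|(E_b-E_a)v\|_q\le An^{-3/10}\log n. \tag{11}$$

Put $\ell_i=a+(i+s+2)s$, so that $\ell_{-s-2}=a$ and $\ell_{s+1}=b$. For $|i|\le s+1$, let $D_i=E_{\ell_i}-E_{\ell_{i-1}}$. The operators

$$D_iTD_k=D_i(E_bTE_b-E_aTE_a)D_k$$

have norm at most 4 on $L^1$. By (10), their norms on $L^2$ are $o(1)$, uniformly in $i$ and $k$. By the Riesz–Thorin theorem, their norms on $L^q$ are at most $1/6$ for large $n$. The same is true of $D_iT^*D_k$.

For $|i|\le s$, the equation $f=u+Tg$ gives

$$D_if=D_iu+D_iT(D_{i-1}+D_i+D_{i+1})g+D_iTE_{\ell_{i-2}}g+D_iT(1-E_{\ell_{i+1}})g .$$

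Since $D_i=D_i(1-E_{\ell_{i-1}})=D_iE_{\ell_i}$, estimate (8) bounds each of the last two terms by $2n^{-2}$ in $L^q$. The equation $g=v+T^*f$ is treated in the same way. With $z_i=\|D_if\|_q+\|D_ig\|_q$, we conclude from (11) that

$$z_i\le An^{-3/10}\log n+\tfrac16(z_{i-1}+z_i+z_{i+1}),\qquad|i|\le s .$$

Thus $\zeta_k=\max_{|i|\le k}z_i$ satisfies $\zeta_k\le An^{-3/10}\log n+\zeta_{k+1}/2$ for $1\le k\le s$. As $\zeta_{s+1}\le4n^2$ and $2^{-s}\le n^{-5}$, iteration yields

$$z_1\le An^{-3/10}\log n .$$

Take $\ell=\ell_0$. Then $f-E_\ell f=D_1f+(f-E_{\ell+s}f)$, and likewise for $g$. By (9), the conditional expectation of $h-f(X)+g(Y)$ given $\mathcal F_\ell$ differs from $h-E_\ell f(X)+E_\ell g(Y)$ by at most $z_1+2n^{-2}$ in $L^1(\mu)$. This is less than $n^{-1/4}$ for large $n$. Conditional expectation is an $L^1$-contraction, so the lemma follows. □

**Lemma 9** *Let $|h|\le1$ and $R>0$, and let $f,g$ be step functions of level $m$. There are step functions $\tilde f,\tilde g$ of level $m$, with values in $[0,R]$, such that*

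$$\mathcal E(h;\tilde f,\tilde g)\le\mathcal E(h;f,g)+25\psi_m/R .$$

**PROOF.** Call an integer $k$ *popular* if $\lambda\{\lfloor g\rfloor=k\}\ge5/R$. The union $W$ of the intervals $[k-2,k+3]$, over all popular $k$, has length at most $R$. Let $\Phi(t)$ be the length of $W\cap(-\infty,t]$, and put $\tilde f=\Phi\circ f$ and $\tilde g=\Phi\circ g$.

The number $\tilde Z=\tilde f(x)-\tilde g(y)$ lies between 0 and $Z=f(x)-g(y)$. Hence

$$|h-\tilde Z|\le\max(1,|h-Z|).$$

If $|Z|\ge2$, the right side equals $|h-Z|$. If $|Z|<2$ and $\lfloor g(y)\rfloor$ is popular, then $\tilde Z=Z$. At the remaining points, the error increases by at most 1.

These remaining points form a union of squares of level $m$. For fixed $x$, they involve at most five values of $\lfloor g(y)\rfloor$, none of them popular. Their area is therefore at most $25/R$, and by (7) their $\mu$-measure is at most $25\psi_m/R$. □

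**Theorem 10** *Let $\kappa$ be a modulus satisfying (2), and let $C$ be a copula with $\|C\|_\kappa<\infty$. Then*

*(i) $C$ is not extreme;*

*(ii) $C$ is not decomposable.*

**PROOF.** For (i), fix a large even integer $n_0$, and let $n_k=2^kn_0$. Consider the step functions $h$ of level $n_0$ on $I^2$ that satisfy $|h|\le1$ and are orthogonal in $L^2(\mu)$ to all $f(x)-g(y)$ with $f,g$ of level $3n_0/2$. They form a nonempty polytope, cut out of a cube by at most $2\cdot2^{3n_0/2}$ linear equations.

Let $h$ be a vertex of this polytope. Then $|h|=1$ on all but at most $2\cdot2^{3n_0/2}$ squares. By (7), for all $f,g$ of level $3n_0/2$,

$$\mathcal E(h;f,g)\ge\int h\,\big(h-f(x)+g(y)\big)\,d\mu=\int h^2\,d\mu\ge1-2\psi_{n_0}2^{-n_0/2}\ge\tfrac34 .$$

Let $\varepsilon_k$ be the infimum of $\mathcal E(h;f,g)$ over step functions of level $3n_k/2$. Thus $\varepsilon_0\ge3/4$, and $\varepsilon_k\le1$ for all $k$.

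Take $f,g$ of level $3n_{k+1}/2=3n_k$ with $\mathcal E(h;f,g)\le1$. Lemma 9, with $R=n_k^2$, makes them bounded by $n_k^2$ at a cost of at most $n_k^{-1/4}$. Lemma 8 then lowers their level to $3n_k/2$ at the same cost. Hence $\varepsilon_k\le\varepsilon_{k+1}+2n_k^{-1/4}$, and

$$\inf_k\varepsilon_k\ge\tfrac34-13\,n_0^{-1/4}\ge\tfrac12 .$$

Dyadic step functions are dense in $L^1(I)$, so $\mathcal E(h;f,g)\ge1/2$ for all $f,g\in L^1(I)$. By Proposition 2, $C$ is not extreme.

For (ii), write

$$\delta(S,S')=\mu\{(x,y):1_S(x)\ne1_{S'}(y)\},$$

and note that $\delta(S,S')\ge|\lambda(S)-\lambda(S')|$. Suppose that $\delta(U,V)=0$, and let $n$ be large. Lemma 8, applied to $h=0$, $f=n^21_U$ and $g=n^21_V$, gives $\ell\in[n,3n/2]$ with

$$\int|E_\ell1_U(x)-E_\ell1_V(y)|\,d\mu\le n^{-9/4}.$$

By the layer cake formula, there is $t\in(1/4,3/4)$ such that $S_0=\{E_\ell1_U>t\}$ and $S_1=\{E_\ell1_V>t\}$ satisfy $\delta(S_0,S_1)\le2n^{-9/4}$. The set $S_1$ has at most $2^{3n/2}$ boundary points in $(0,1)$. Also,

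$$|\lambda(S_1)-\lambda(V)|\le4\|E_\ell1_V-1_V\|_1\to0\qquad(n\to\infty).$$

We claim that the number of boundary points can be halved at little cost. Let $S'$ be a finite union of intervals with $k\le2^{3n/2}$ boundary points in $(0,1)$, and suppose that $\delta:=\delta(S,S')\le2e^{18}n^{-9/4}$ for some $S$. Then there is a finite union of intervals $S''$, with at most $k/2$ boundary points in $(0,1)$, such that

$$\delta(S'',S')\le(1+9/n)\,\delta. \tag{12}$$

To see this, let $\Gamma(x)=K_x(S')$. We have

$$\delta=\int_S(1-\Gamma)+\int_{I\setminus S}\Gamma\ge\int\min(\Gamma,1-\Gamma).$$

Up to a constant, $\Gamma$ is a signed sum of at most $k$ functions $\partial_1C(\cdot,y_i)$. Its piecewise linear interpolant $\bar\Gamma$ at the multiples of $4^{-n}$ therefore satisfies

$$|\bar\Gamma'|\le k\psi_{2n},\qquad|\bar\Gamma-\Gamma|\le k\psi_{2n}4^{-n}\le1/n .$$

Where $|\bar\Gamma-1/2|\le1/n$, we have $\min(\Gamma,1-\Gamma)\ge1/3$. This set thus has measure at most $3\delta$, and

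$$\int_{1/2-1/n}^{1/2+1/n}\#\{\bar\Gamma=t\}\,dt\le3\delta k\psi_{2n}.$$

Since $n\delta\psi_{2n}=O(n^{-1/4})$, some $t$ in this range has at most $k/2$ preimages. Let $S''=\{\bar\Gamma>t\}$. Then $\Gamma\ge1/2-2/n$ on $S''$, and $\Gamma\le1/2+2/n$ elsewhere. Hence

$$\delta(S'',S')\le\frac{1+4/n}{1-4/n}\int\min(\Gamma,1-\Gamma),$$

which proves (12).

Starting from $(S_0,S_1)$, apply the claim $2n$ times, each time to the newest set and with the roles of the two coordinates exchanged. This is possible because $(1+9/n)^{2n}\le e^{18}$. The last set has no boundary point in $(0,1)$, so its measure is 0 or 1. That measure differs from $\lambda(S_1)$ by at most $4e^{18}n^{-5/4}$. Letting $n\to\infty$, we find $\lambda(U)=\lambda(V)\in\{0,1\}$. □

The modulus $\kappa_\beta$ satisfies (1) for $\beta>1$ and (2) for $\beta<1$. This identifies the critical exponent.

**Corollary 11** *If $\beta>1$, then $P$ is a $\|\cdot\|_{\kappa_\beta}$-limit of extreme copulas, and also of decomposable copulas. If $0\le\beta<1$, then $\|C\|_{\kappa_\beta}=\infty$ for every extreme or decomposable copula $C$.*

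## 5 Examples and comparisons

We first compare the two classes with complete dependence, for which $\omega\ge\sqrt{1/2}$.

**Corollary 12** *Every copula is a Sobolev limit of extreme copulas that belong to $C^{1,\alpha}(I^2)$ for all $\alpha<1$, and also of decomposable copulas with this regularity. In particular, $\omega$ has infimum 0 on both classes.*

**PROOF.** Let $C$ be a copula. Start independent reflecting Brownian motions on $I$ at the two coordinates of a point with law $\mu_C$. At time $t>0$, their joint distribution function is a copula $C_t$ with a smooth density.

Passing from $C-P$ to $C_t-P$ multiplies the coefficient of $\sin(j\pi x)\sin(k\pi y)$ by $e^{-\pi^2(j^2+k^2)t/2}$. These functions form an orthogonal basis of the Sobolev functions vanishing on $\partial I^2$. Hence $\|C_t-C\|\to0$ as $t\to0$.

Now apply Theorem 7 to $C_t$ with $\kappa=\kappa_2$, and note that $\kappa_2(r)=O(r^\alpha)$ for every $\alpha<1$. □

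**Example 13** *Let $C$ be an extreme copula with full support and $\|C-P\|_{\kappa_2}<\varepsilon$, as provided by Theorem 7. Both families of conditional distribution functions are uniformly within $\kappa_2(1)\,\varepsilon$ of the uniform distribution function.*

*These functions are continuous, so $\mu_C$ gives mass zero to every Borel graph $y=f(x)$ or $x=g(y)$. In particular, $C$ has the two properties of Losert's example [10] quoted in the Introduction. Moreover, squares of side $r$ have mass $O(r\kappa_2(r))$. Every Borel set of positive $\mu_C$-measure therefore has Hausdorff dimension 2, although $\mu_C$ is singular.*

The next example shows that Theorem 10 cannot be deduced from the singularity of extreme copulas.

**Example 14** *Let $\kappa$ be any modulus with $\psi(0+)=\infty$. Let $Z$ have independent fair binary digits, except at an infinite set of positions where the digit is 0. Choose this set so sparse that the number $d(n)$ of its elements up to $n$ satisfies $2^{d(n)}=O(\psi(2^{-n}))$. The law of $Z$ is singular, and its distribution function $F$, extended by $F(t+1)=F(t)+1$, has modulus of continuity $O(\kappa)$.*

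*Let $X$ be uniform and independent of $Z$, and put $Y=X+Z\bmod1$. The copula of $(X,Y)$ is singular, and*

$$\partial_1C(x,y)=F(y-x)-F(-x),\qquad\partial_2C(x,y)=F(y)-F(y-x).$$

*Hence $\|C\|_\kappa<\infty$. Singular copulas thus have no threshold short of Lipschitz continuity of the gradient, in contrast to extreme ones.*

**Remark 15** *For a modulus of order $r\log(1/r)(\log\log(1/r))^\gamma$, Theorem 7 applies if $\gamma>1$, and Theorem 10 applies if $\gamma<-2$. The range $-2\le\gamma\le1$ is not settled here. In particular, we do not know whether an extreme or decomposable copula can have a log-Lipschitz gradient.*
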